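# Cubic Lyapunov functions for memristive circuits: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caravelli proposed a cubic Lyapunov function for circuits of $N$ memristors under constant voltage, together with a criterion on the voltage under which it should decrease. We give a short proof that this function decreases, based on Kirchhoff's laws and one completed square. The proof applies to every circuit once the root mean square of the projected sources exceeds a threshold independent of $N$. It yields the original criterion, with its original constants, for circuits with at least $(4N)^{1/4}$ fundamental loops. Some restriction is unavoidable, because the original criterion fails on a ring of four memristors. The same calculation shows that, after two source-independent terms are added, the cubic is a strict Lyapunov function for every circuit and every constant voltage. As in the original work, the results concern the equation of motion in the unit hypercube, without clamping at the boundary.

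**Keywords:** memristive circuits; Lyapunov functions; cycle space

## 1. Introduction

A memristor is a resistor whose resistance records the current that has passed through it. When many are wired together, Kirchhoff's laws couple their memories. For linear memristors with decay, the graph enters the dynamics only through the orthogonal projector on its cycle space [1]. Proposals to use such circuits as analog optimizers rest on knowing a function that the dynamics lowers.

The main result of [2] is that an explicit cubic polynomial $L$ is such a function, provided the sources satisfy a certain inequality. The argument there bounds the speed of the dynamics from below, using a matrix similarity, a Neumann series and several extremizations over the hypercube. We know of no other argument for $L$. Later work changed the function instead. Caravelli and Sheldon [3], and Sheldon, Caravelli and Coffrin [4], showed by a brief calculation that a quartic polynomial is non-increasing for all sources. Extensions to other devices are studied in [5]. The quartic gives no information on $L$, and its derivative can vanish at states where the circuit is moving.

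Our purpose is to prove the theorem on $L$ in an elementary way. We write $dL/dt$ as a sum over memristors and complete a square in each term, so that no inverse matrix has to be estimated. This gives a voltage threshold valid for all circuits. The statement of [2] cannot be proved literally, since it is false for some circuits with very few loops. We recover it under a condition on the largest entry of the projector, and show that this condition is optimal up to a factor of two. Completing the square differently gives a corrected cubic that needs no condition on the circuit or on the constant sources.

We state the results first. The Appendix contains the proof, which uses only the equation of motion.

## 2. Memristive circuits

Each of the $N$ edges of the circuit carries a memristor with memory $w_i\in[0,1]$ and resistance $R_{on}(1+\xi w_i)$, in series with a constant source $S_i$. With $W=\operatorname{diag}(w)$ and constants $\alpha,\beta,\xi>0$, the model of [1,2] is

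$$
\dot w=\alpha w-\frac1\beta\,(I+\xi\Omega W)^{-1}\Omega S. \tag{1}
$$

Here $\Omega$ is the projector on the cycle space. We use only $\Omega=\Omega^t=\Omega^2$. Norms are Euclidean, and we set

$$
P=I-\Omega,\qquad u=\frac{\Omega S}{\beta},\qquad \bar\Omega=\max_{ij}|\Omega_{ij}|.
$$

All time derivatives are taken along eqn. (1), at points of $[0,1]^N$.

The function introduced in [2] is

$$
L(w)=u\cdot w-\frac\alpha2\sum_i w_i^2-\frac{\alpha\xi}3\sum_i\Omega_{ii}w_i^3-\alpha\xi\sum_{i\ne j}\Omega_{ij}w_iw_j^2. \tag{2}
$$

It is asserted there that $\dot L\le0$, with equality exactly when $\dot w=0$, whenever

$$
4\xi^2(1+\xi)\,\bar\Omega^2<\frac{s^2}{\alpha^2\beta^2}-\frac{2s}{\alpha\beta},\qquad s=\frac{\|\Omega S\|}{N}. \tag{3}
$$

We prove the following.

**Theorem.** *Let $\Omega$ be any orthogonal projector, and let $S$ be constant.*

**(a)** *We have $\dot L<0$, and in particular $\dot w\neq0$, throughout $[0,1]^N$ if*

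$$
\sigma:=\frac{\|\Omega S\|}{\alpha\beta\sqrt N}>1+4\xi. \tag{4}
$$

**(b)** *If $N^3\bar\Omega^4\ge4$, then (3) implies (4). The assertion of [2] therefore holds as stated for these circuits.*

**(c)** *With no further hypothesis, the cubic*

$$
\Lambda(w)=L(w)+\frac{2\alpha\xi}3\sum_iP_{ii}w_i^3-\frac{9\alpha\xi}8\|Pw\|^2 \tag{5}
$$

*satisfies $\dot\Lambda\le-\|\dot w\|^2$ throughout $[0,1]^N$. In particular, $\dot\Lambda=0$ if and only if $\dot w=0$.*

### Range of validity

The hypothesis of (b) is mild. The number of fundamental loops is $\ell=\operatorname{tr}\Omega\le N\bar\Omega$, so it suffices that $\ell^4\ge4N$.

For example, suppose that $N\ge3$ and every node has degree at least three. There are then at most $2N/3$ nodes, so $\ell\ge1+N/3$. Hence $\ell^2\ge4N/3$ and $\ell^2\ge4$, and the hypothesis holds. This covers, with probability tending to one, the Erdős–Rényi circuits with fixed edge probability studied in [2].

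For large circuits, (4) asks much less than (3). Indeed (3) forces $\sigma>2\sqrt N$, which at fixed $\alpha,\beta$ requires the individual sources to grow with the circuit.

Part (c) should be compared with the quartic of [3,4]. Writing $w^2=Ww$, it is

$$
Q=\frac12u\cdot w^2-\frac\alpha3\sum_iw_i^3-\frac{\alpha\xi}4\,w^2\cdot\Omega w^2,
\qquad \dot Q=-\dot w\cdot(W+\xi W\Omega W)\dot w .
$$

That calculation is comparable in length to the proof of (c), but its dissipation degenerates on the faces $w_i=0$. At $w=0$, for instance, $\dot Q=0$ while $\dot w=-u$. Thus $Q$ lacks the equality case required in [2] on the closed hypercube. The function $\Lambda$ has it, and keeps the degree, the source term and the cubic interactions of $L$.

## 3. Binary states and combinatorial optimization

On $\{0,1\}^N$ we have $w_i^3=w_i^2=w_i$, so both cubics reduce to quadratic binary objectives. With $h_i=\frac\alpha2+\frac{\alpha\xi}3\Omega_{ii}-u_i$, these are

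$$
L=-\sum_ih_iw_i-\alpha\xi\sum_{i\ne j}\Omega_{ij}w_iw_j,
$$

$$
\Lambda=-\sum_i\Big(h_i+\frac{11\alpha\xi}{24}P_{ii}\Big)w_i+\frac{\alpha\xi}8\sum_{i\ne j}\Omega_{ij}w_iw_j .
$$

The first is the asymptotic functional of [2]. In the second the couplings are again proportional to $\Omega_{ij}$, but have the opposite sign.

There is no conflict between the two. By eqn. (8) below, $\|Pw\|^2$ never decreases, so any positive multiple of it can be subtracted from a Lyapunov function. Monotonicity along eqn. (1) therefore does not single out one binary objective.

## 4. An example: rings of memristors

We now show that the hypothesis of (b) cannot be dropped. Take $k$ consistently oriented rings of $m$ memristors each, joined at one node. Then $N=km$, and $\Omega$ is block diagonal with all block entries equal to $\bar\Omega=1/m$.

Let $\alpha=\beta=1$ and $S=\sigma\mathbf 1$, where $\mathbf 1$ is the vector of ones. On the line $w=x\mathbf 1$ the velocity is parallel to $\mathbf 1$, and eqns. (1) and (2) become

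$$
\dot x=x-\frac{\sigma}{1+\xi x},\qquad \frac LN=\sigma x-\frac{x^2}2-\xi\Big(1-\frac2{3m}\Big)x^3 .
$$

At $x=1$, both $\dot x$ and $dL/dx$ are negative if

$$
1+\xi<\sigma<1+\Big(3-\frac2m\Big)\xi. \tag{6}
$$

In that case the trajectory starting at $\mathbf 1$ enters the open hypercube with $L$ strictly increasing. In particular, the coefficient $4$ in eqn. (4) cannot be replaced by any number below $3$.

Now choose $m=4k^3$, $\xi=3k^2$ and $\sigma=8.4\,k^2$. Then (6) holds, since $1+\xi\le4k^2$ and the right side of (6) is $9k^2+1-\frac3{2k}\ge8.5\,k^2$. Also $N=4k^4$ and $s=4.2$, so

$$
4\xi^2(1+\xi)\bar\Omega^2=\frac94\Big(3+\frac1{k^2}\Big)\le9<9.24=s^2-2s .
$$

Thus (3) holds and yet $L$ increases. The case $k=1$ is a single ring of four memristors, where $\dot L=0.44$ at $w=\mathbf 1$.

These circuits are arbitrarily large and have $N^3\bar\Omega^4=1/4$. The lower bound $\bar\Omega\ge\sqrt2\,N^{-3/4}$ assumed in (b) therefore cannot be halved.

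The example also identifies a faulty step in [2]. For $k=1$, the lower bound claimed there for $\|\dot w\|$ exceeds $6$, whereas $\|\dot w\|=2.2$ at $w=\mathbf 1$.

## 5. Concluding remarks

The decrease of $L$ above the threshold (4) comes down to a scalar inequality for each memristor. The original criterion follows when $N^3\bar\Omega^4\ge4$. For the remaining circuits it can fail, and we have not classified them, but parts (a) and (c) still apply.

As in [2,4], the proof does not cover the motion after a memristor is clamped at $0$ or $1$, and we make no claim that trajectories converge to binary states. Our argument also uses $\Omega^2=\Omega$, which holds for every circuit in the model. For the simulations with general positive matrices suggested in [2], the quartic of [3,4] remains available.

## Appendix A. Properties of $L$ and $\Lambda$

### A.1. Variation

Eqn. (1) is well defined on the hypercube. Indeed, if $a+\xi\Omega Wa=0$, then $a=\Omega a$, so $\|a\|^2+\xi\,a\cdot Wa=0$ and $a=0$.

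Write $v=\dot w$ and $R=I+\xi W$. Eqn. (1) reads

$$
v+\xi\Omega Wv=\alpha w+\alpha\xi\Omega w^2-u. \tag{7}
$$

Applying $P$ and $\Omega$ gives Kirchhoff's current and voltage laws,

$$
Pv=\alpha Pw,\qquad \Omega Rv=\alpha\Omega Rw-u. \tag{8}
$$

For $\alpha=0$, the first is the conservation law of [6, Sec. 2.3].

We differentiate as in [2], but leave the diagonal cubic term free. For a constant diagonal matrix $D$, let

$$
L_D=u\cdot w-\frac\alpha2\|w\|^2-\alpha\xi\,w\cdot\Omega w^2+\frac{2\alpha\xi}3\sum_iD_{ii}w_i^3 .
$$

By eqn. (7),

$$
\nabla L_D=-v-\xi\Omega Wv-2\alpha\xi\,W(\Omega-D)w .
$$

Take the scalar product with $v$, and use $\Omega v=v-\alpha Pw$ from eqn. (8). This gives

$$
-\dot L_D=v\cdot Rv+\xi\,v\cdot Wz,\qquad z=2\alpha(\Omega-D)w-\alpha Pw. \tag{9}
$$

Since $R$ and $W$ are diagonal, this can be estimated one memristor at a time.

### A.2. Decrease of $L$: proof of (a)

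Let $D$ be the diagonal part of $\Omega$, so that $L_D=L$. Put $r_i=1+\xi w_i$, and note that $(1+\xi)w_i^2\le r_i\le1+\xi$. From $(r_iv_i+\xi w_iz_i)^2\ge0$ we get

$$
2\,(r_iv_i^2+\xi w_iv_iz_i)\ \ge\ \frac{(r_iv_i)^2-(\xi w_iz_i)^2}{r_i}\ \ge\ \frac{(r_iv_i)^2-(\xi z_i)^2}{1+\xi}.
$$

Summing over $i$ in eqn. (9), we see that $\dot L<0$ whenever $\|Rv\|>\xi\|z\|$.

Both $\Omega$ and $D$ lie between $0$ and $I$ as quadratic forms, so $\Omega-D$ has operator norm at most one. Since $\|w\|\le\sqrt N$, it follows that $\|z\|\le3\alpha\sqrt N$. Eqns. (8) and (4) now give

$$
\|Rv\|\ \ge\ \|\Omega Rv\|\ \ge\ \|u\|-\alpha(1+\xi)\sqrt N\ >\ 3\alpha\xi\sqrt N\ \ge\ \xi\|z\|. \qquad\blacksquare
$$

### A.3. Comparison of the thresholds: proof of (b)

Put $n=\sqrt N$, so that $s/(\alpha\beta)=\sigma/n$ and $\bar\Omega^2\ge2/n^3$. Since $\bar\Omega\le1$, we have $N\ge2$, and hence $4n>21/4$. Eqn. (3) gives $8\xi^2(1+\xi)<n\sigma(\sigma-2n)$, and in particular $\sigma>1$. Moreover,

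$$
(\sigma-1)^2(\sigma+3)-8n\sigma(\sigma-2n)=\sigma\big(\sigma-4n+\tfrac12\big)^2+\big(4n-\tfrac{21}4\big)\sigma+3>0 .
$$

Therefore $(\sigma-1)^2(\sigma+3)>(4\xi)^2(4\xi+4)$. As $t^2(t+4)$ is increasing for $t\ge0$, we conclude that $\sigma-1>4\xi$. $\blacksquare$

### A.4. Decrease of $\Lambda$: proof of (c)

We have $\Lambda=L_I-\frac98\alpha\xi\|Pw\|^2$. Put $y=Pv=\alpha Pw$. For $D=I$, eqn. (9) has $z=-3y$, and the time derivative of $\alpha\|Pw\|^2$ is $2\|y\|^2$. Hence

$$
-\dot\Lambda=\|v\|^2+\xi\sum_i\Big[w_i\big(v_i-\tfrac32y_i\big)^2+\tfrac94(1-w_i)\,y_i^2\Big]\ \ge\ \|v\|^2. \qquad\blacksquare
$$

The correction has the form of Fletcher's exact penalty [7] for the constraint $Pw=0$. If $C=\sum_i\big(u_iw_i-\frac\alpha2w_i^2-\frac{\alpha\xi}3w_i^3\big)$ is the sum of the single-memristor potentials, then $\Lambda=C-Pw\cdot\nabla C-\alpha\big(1+\frac98\xi\big)\|Pw\|^2$.
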